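# Optimal Quality-Lifetime Control in Wireless Video Sensor Networks Can Switch a Camera Exponentially Often

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the quality-lifetime problem of Gürses, Lin and Boutaba, an operator selects the operating point of a video sensor network through one parameter $\theta$. We show that the optimal response to $\theta$ can be made to evaluate any Boolean circuit. For a circuit $\mathcal C$ with $n$ inputs, we construct a network of linear size with $2^n$ increasing settings of $\theta$, such that a designated camera transmits at the $i$-th setting exactly when $\mathcal C(i)=1$. Hence the quality-lifetime curve of an $N$-node network can have $2^{\Omega(N)}$ corners, and deciding whether a camera ever needs to transmit is NP-hard. With any step sizes allowed by its published convergence condition, their distributed algorithm can need $2^{\Omega(N)}$ iterations to correct a camera's rate after $\theta$ changes. If an additive error $\xi$ in the objective is tolerated, the worst-case number of forced switches is $\xi^{-1/2}$ up to a logarithmic factor, over a factor-two range of $\theta$ with bounded lifetime penalty. The examples use identical relays and any two distinct link rates, provided receive power is positive and at most transmit power. Their link graphs are directed and non-geometric, and their camera batteries do not bind.**

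## I. Introduction

A wireless video sensor network pays for picture quality with battery life. Gürses, Lin and Boutaba [1] express this trade-off as a convex program over encoder powers, route rates and lifetime, subject to energy and medium access constraints. They solve it by a distributed price algorithm of the type studied by Lin and Shroff [2], and give step sizes that guarantee convergence. In their six-node experiment, varying a parameter $\theta$ traces the optimal quality-lifetime curve. For larger networks one would want more: a short description of the curve, a way to tell which cameras are ever needed, and a polynomial bound on the time to settle after $\theta$ changes. In this paper we give a lower bound against each of these improvements.

Exponential behavior is known in other parametric problems. Murty [3] proved it for linear programs, and Gärtner et al. [4] showed that all vertices of a Klee-Minty cube can appear on one planar projection. Carstensen [5] proved it for parametric network flows. Disser and Skutella [6] showed that it is NP-hard to decide whether a parametric minimum cost flow ever uses a given arc, and Fearnley and Savani [7] made the simplex method evaluate circuits. These flow examples use exponentially large numbers. Indeed, if capacities are affine in the parameter with bounded integer slopes, the maximum flow value has only linearly many possible slopes. General linear programs can be encoded in flows by adding a second commodity [8], and energy-constrained sensor flows are NP-hard when integrality is required [9].

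Our networks have one commodity, fractional rates, identical relays and only two link rates. Every directed path to the sink is an available route, so nothing is hidden in a routing table. The main step is to show that unequal per-bit energies on two kinds of link suffice to copy variables and impose linear inequalities on them. Contention at the sink then couples one variable to $\theta$. We apply this to the cube of [4], written so that its projection is the sawtooth approximation of a parabola, as in Yarotsky [10].

Sec. II states the model. Sec. III gives the construction in four lemmas, followed by the main result. Sec. IV derives the limits on quality-lifetime control, and Sec. V concludes.

## II. System Architecture

### A. Quality-Lifetime Maximization Problem

The network has $N$ nodes and a sink, with $S$ cameras, $R$ routes and $M$ maximal cliques of conflicting links. The variables are the encoder powers $\mathbf p$, the route rates $\mathbf x$ and the inverse lifetime $v$. Written as a maximization, the problem of [1] is

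$$\max\ W_\theta=d_2\boldsymbol\kappa^T\mathbf p+d\,\mathbf 1^T\mathbf x-\frac{v^2}{2\theta}\tag{1}$$

$$\text{s.t.}\quad \mathbf{Ex}+\mathbf{Qp}\le \mathbf j v,\qquad \mathbf{Gx}\le\boldsymbol\epsilon,\tag{2}$$

$$p_{\min}\le p_s\le p_{\max},\quad 0\le x_r\le x_{\max},\quad v_{\rm lo}\le v\le v_{\rm hi}.\tag{3}$$

Here $d,d_2,v_{\rm lo}>0$, and $\mathbf j$ lists the batteries. An entry of $\mathbf E$ is the energy a node spends per bit of a route. On a link of rate $c_l$, a bit costs the sender $P_{tx}/c_l$ and the receiver $P_{rx}/c_l$. The matrix $\mathbf Q$ charges camera $s$ the power $p^{(P)}p_s$. An entry of $\mathbf G$ is the sum of $1/c_l$ over the links that a route has in a clique. As in the experiments of [1], two links conflict when they share a node.

The first two terms of (1) are the total PSNR up to a constant. Their maximum at fixed $v$ is the *quality-lifetime curve* $\Phi(v)$. It is concave and piecewise linear, and we call its breakpoints *corners*.

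### B. Two-Rate Networks

Fix the following *hardware constants*:

- radio powers $0<P_{rx}\le P_{tx}$;
- a *fast* link rate $c$ and a *slow* link rate $c/\rho$, where $\rho>1$;
- a common clique budget $\epsilon\in(0,1]$ and a relay battery $j_0>0$;
- $d$, $d_2$ and common encoder constants, with $\kappa_s>0$.

Constants in asymptotic notation depend only on these.

A *two-rate network* is an acyclic directed graph of fast and slow links. Each node other than the sink is either a relay, with battery $j_0$ and no encoder, or a camera, with no incoming link. The cameras have a common battery $j_1$. Every directed path from a camera to the sink is a route. Thus any nonnegative link flows that are conserved at the relays can be realized by route rates.

Define

$$u=\frac{j_0c}{P_{rx}+\rho P_{tx}},\qquad \sigma=\frac{P_{rx}+\rho P_{tx}}{P_{rx}+P_{tx}},\qquad \omega=\frac{P_{rx}+P_{tx}}{\rho P_{rx}+P_{tx}},\tag{4}$$

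and $\nu=\omega(\sigma-1)$. Then $\sigma>1$, $0<\omega<1$ and $\sigma\omega\ge1$.

We measure *flows* in units of $uv$ bits per second. Let $f_{FF}$, $f_{FS}$ and $f_{SF}$ be the flows through a relay, classified by the types of the incoming and outgoing link. The slow-to-slow case will not occur. The energy constraint of the relay is

$$\frac{f_{FF}}{\sigma}+f_{FS}+\frac{f_{SF}}{\sigma\omega}\le1 .\tag{5}$$

A flow is *admissible* if it satisfies (5) at every relay. In that case no relay carries more than $\sigma$.

Let $X$ be the total flow into the sink and $Y$ the part that arrives on slow links. The clique constraint at the sink is

$$v\,\big(X+(\rho-1)Y\big)\le\Lambda,\qquad \Lambda=\epsilon c/u .\tag{6}$$

## III. Programming the Quality-Lifetime Trade-off

### A. Linear Inequalities from Identical Relays

Table I lists the building blocks. Fast and slow links are written $\to$ and $\Rightarrow$. Each $\bullet$ is a new relay and each "cam" is a new camera. By (5) and $\sigma\omega\ge1$, a block can carry given external flows exactly when the listed constraint holds.

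**TABLE I. BUILDING BLOCKS**

| Block | Links | Constraint |
|---|---|---|
| Supply of relays $A,B$ | cam $\to\bullet\to\{A,B\}$ and cam $\to\bullet\Rightarrow\bullet\to\{A,B\}$ | total $\le\sigma+1$ |
| Collector of relays $A,B$ | $\{A,B\}\to\bullet\to$ sink | total $\le\sigma$ |
| Drain | $\Rightarrow\bullet\to\bullet\Rightarrow\bullet\to$ sink | total $\le1$ |
| Splitter | one relay with fast inputs, fast output $a$ and slow output $b$ | $a/\sigma+b\le1$ |
| Merger | one relay with fast input $f$, slow input $g$ and a fast link to the sink | $\omega f+g\le\sigma\omega$ |

A *variable module* is a row $M_L,S_1,\dots,S_{2h},M_R$ of two mergers and $2h$ splitters, connected as follows.

- Each of the $h+1$ pairs $(M_L,S_1),(S_2,S_3),\dots,(S_{2h},M_R)$ has a supply.
- Each of the $h$ pairs $(S_{2i-1},S_{2i})$ has a collector.
- Each merger receives its slow input directly from a camera of its own.

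The camera of $M_L$ is the *indicator* of the module. It has a single route. The slow outputs $b_1,\dots,b_{2h}$ of the splitters are the *ports*.

**Lemma 1** *Let $X_w=(h+1)(\sigma+1)+\nu$. There is a constant $C_1$, independent of $h$, such that the following hold.*

1) *For each $w\in[0,1]$, the module has a flow with total camera output $X_w$ in which even ports carry $w$, odd ports carry $1-w$, and the indicator sends $\nu w$.*
2) *Any flow satisfying the module's constraints has total camera output $X_w-D$ with $D\ge0$. For $w=1-b_1\in[0,1]$, its ports are within $C_1D$ of the values in part 1, and its indicator is within $\nu C_1D$ of $\nu w$.*

*Proof:* Multiply the constraints of the mergers, supplies, splitters and collectors by $1$, $1-\omega$, $\omega$ and $\omega(1-1/\sigma)$ respectively, and add them. Every merger input and every splitter output receives coefficient one, so the left side is the total camera output. The right side is

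$$2\sigma\omega+(h+1)(1-\omega)(\sigma+1)+2h\omega+h\omega(\sigma-1)=X_w .$$

The multipliers are positive constants. Hence $D\ge0$, and the sum of all slacks is $O(D)$.

Let $e_i$ be the slack of $S_i$, so that $a_i=\sigma(1-b_i-e_i)$. Let $e$ be the slack of the block shared by $S_i$ and $S_{i+1}$. Then

$$b_i+b_{i+1}-1=\begin{cases}e/\sigma-e_i-e_{i+1}&\text{for a collector,}\\[2pt] \big(e-\sigma e_i-\sigma e_{i+1}\big)/(\sigma-1)&\text{for a supply.}\end{cases}\tag{7}$$

Each slack occurs at most twice in (7). Summing absolute values along the row therefore gives the bound on the ports. If $e'$ and $e''$ are the slacks of the first supply and of $M_L$, the indicator sends

$$\nu(1-b_1)-\omega(\sigma e_1-e')-e''.$$

This proves part 2.

For part 1, use the stated ports and $a_i=\sigma(1-b_i)$. Give each merger the inputs $f=1+(\sigma-1)b$ and $g=\nu(1-b)$, where $b$ is the port of the splitter next to it in the row. All slacks then vanish. ■

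A *sparse system* is a solvable system of linear inequalities with integer data, in variables restricted to $[0,1]$. In each inequality the absolute values of the variable coefficients sum to at most 12. Two variables, $w_{\rm in}$ and $w_{\rm out}$, are distinguished.

Call $w$ and $1-w$ *literals*. By substituting $-w=(1-w)-1$ and repeating literals, each inequality becomes a bound $k$ on a sum of at most 12 literals. The integer $k$ is nonnegative by solvability. We may discard the inequality if $k\ge12$.

We also need to reward $w_{\rm out}$ slightly. Fix a constant integer $K\ge12\rho$ such that

$$\eta:=\omega^K\le\min\{1/(100C_1),\ (\rho-1)/8\}.\tag{8}$$

The *attenuator* has stages $k=1,\dots,K$. In stage $k$, a camera feeds a relay over a fast link. That relay sends $f_k$ to a merger $M_k$ and $g_{k-1}$ to a second relay, both over fast links. The second relay passes $g_{k-1}$ over a slow link to $M_{k-1}$, except that $g_0$ is left as a port. One further camera sends $g_K$ to $M_K$ over a slow link. The constraints are

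$$f_k+g_{k-1}\le\sigma,\qquad g_{k-1}\le1,\qquad \omega f_k+g_k\le\sigma\omega .\tag{9}$$

The *network of a sparse system* consists of one attenuator and one module per variable. For each module, $h$ is two more than the number of literal occurrences of its variable. The ports are connected as follows.

- For an inequality with bound $k$, take a separate port for each literal and link each of these ports to each of $k$ new drains.
- Link $g_0$ and a port for $1-w_{\rm out}$ to one new drain.
- Give one port for $w_{\rm in}$ a private drain with its last relay omitted. It ends in the only slow link into the sink, so its flow is $Y\in[0,1]$.
- Give every remaining port a private drain.

The number $N$ of nodes is linear in the size of the system. All nodes except the sink have bounded degree. Each camera has one link and at most 26 routes, each of at most seven hops. Put $X_0=K\sigma+\sum_wX_w$, so that $12\rho\sigma\le X_0=O(N)$.

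**Lemma 2** *The network of a sparse system has the following properties.*

1) *Each solution of the system gives an admissible flow with $Y=w_{\rm in}$ and $X=X_0+\eta w_{\rm out}$, in which the indicator of each variable $w$ sends $\nu w$.*
2) *Each admissible flow determines values in $[0,1]$ for the variables and a number $\delta\ge0$. These values violate each inequality by at most $\delta$, and each indicator is within $\nu\delta$ of $\nu w$. Moreover,*

$$|Y-w_{\rm in}|\le\delta,\qquad X\le X_0+\eta\,(w_{\rm out}-7\delta).$$

*Proof:* For part 1, use Lemma 1 and set $g_k=\omega^kw_{\rm out}$ and $f_k=\sigma-g_{k-1}$. The attenuator's cameras then send $K\sigma+\eta w_{\rm out}$ in total.

For part 2, let $e_k=\sigma-f_k-g_{k-1}\ge0$. By (9), $g_k\le\omega(g_{k-1}+e_k)$, and so $g_K\le\eta g_0+\sum_ke_k$. The attenuator's cameras therefore send

$$K\sigma-\sum_ke_k+g_K\le K\sigma+\eta g_0 .$$

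Read the variables as in Lemma 1. Let $D$ be the sum of the module deficits, and put $\delta=12C_1D$. The bounds on the inequalities, the indicators and $Y$ follow from Lemma 1 and the drain capacities. Likewise $g_0\le w_{\rm out}+C_1D$. Hence

$$X\le X_0+\eta w_{\rm out}-(1-\eta C_1)D .$$

By (8), $(1-\eta C_1)D\ge99\eta C_1D\ge7\eta\delta$. ■

### B. Exponentially Many Operating Points

Let $\lambda\in\{2,3\}$. Take variables $w_0,\dots,w_{n-1}$ and $s_0,\dots,s_{n-1}$, with the convention $w_n=s_n=0$, and impose

$$w_{k+1}\le\lambda w_k,\qquad w_{k+1}\le\lambda(1-w_k)\qquad(0\le k<n),\tag{10}$$

$$s_0\le w_0+s_1,\qquad \lambda^2s_k\le(\lambda-1)w_k+s_{k+1}\qquad(1\le k<n).\tag{11}$$

This is a sparse system. We set $w_{\rm in}=w_0$ and $w_{\rm out}=s_0$. Define

$$\ell_k=w_k-\frac{w_{k+1}}\lambda,\qquad r_k=1-w_k-\frac{w_{k+1}}\lambda,\qquad m_k=\min\{\ell_k,r_k\},$$

and $F(\mathbf w)=(\lambda-1)\sum_{k=1}^{n-1}\lambda^{-2k}w_k$. Expanding the product gives

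$$\ell_kr_k=w_k(1-w_k)-\lambda^{-2}w_{k+1}(1-w_{k+1})-(\lambda-1)\lambda^{-2}w_{k+1}.$$

Summing with weights $\lambda^{-2k}$, we obtain

$$w_0+F(\mathbf w)=2w_0-w_0^2-\sum_{k=0}^{n-1}\lambda^{-2k}\ell_kr_k .\tag{12}$$

A *tight point* is obtained by choosing

$$w_k\in\{w_{k+1}/\lambda,\ 1-w_{k+1}/\lambda\}\qquad\text{for }k=n-1,\dots,0$$

and taking equality in (11). At such a point all $m_k$ vanish. Thus $w_{k+1}=T(w_k)$, where $T(w)=\lambda\min\{w,1-w\}$, and $w_0$ determines the point. It solves the system, because $0\le s_k\le1/\lambda$ for $k\ge1$ and $s_0=2w_0-w_0^2$ by (12). Let $\mathcal Y$ be the set of values of $w_0$ at tight points. It contains $0$ and $1$.

In Lemmas 3 and 4 we allow any sparse system obtained from (10)-(11) by adding variables and inequalities, provided every tight point extends to a solution. Put

$$\chi(y)=X_0+\eta(2y-y^2),$$

and let $\hat\chi$ be its piecewise linear interpolant on $\mathcal Y$. On $[0,1]$, both functions are concave, increasing and $2\eta$-Lipschitz.

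**Lemma 3** *For an admissible flow, with variables and $\delta$ as in Lemma 2, let $\Gamma=\delta+\sum_k\lambda^{-2k}m_k^2$. Then*

1) $X\le\chi(Y)-\eta\Gamma$;
2) $X\le\hat\chi(Y)$.

*For each $y\in\mathcal Y$ there is an admissible flow with $Y=y$ and $X=\chi(y)$.*

*Proof:* The last statement is part 1 of Lemma 2 at a tight point. For the others, note that $\sum_{k\ge0}\lambda^{-2k}\le4/3$. Since (11) holds up to $\delta$,

$$s_0\le w_0+F(\mathbf w)+4\delta/3 .\tag{13}$$

We have $\ell_k,r_k\in[-1,1]$ and $m_k\ge-\delta$. It follows that $\ell_kr_k\ge m_k^2-2\delta$. This is clear if $m_k\ge0$. Otherwise $\ell_kr_k\ge-\delta$ and $m_k^2\le\delta$. Using (12), (13) and $|Y-w_0|\le\delta$, we get

$$s_0\le2Y-Y^2-\sum_k\lambda^{-2k}m_k^2+6\delta .$$

Lemma 2 now gives part 1.

For part 2, put $w_0'=w_0$ and $w'_{k+1}=\min\{w_{k+1},T(w_k')\}$. Then $\mathbf w'$ satisfies (10). Since $T$ is $\lambda$-Lipschitz,

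$$0\le w_{k+1}-w'_{k+1}\le\lambda(w_k-w_k')+\delta .$$

Hence $w_k-w_k'\le\delta\lambda^k/(\lambda-1)$, and $F(\mathbf w)\le F(\mathbf w')+\delta$.

Each $w_k'$ is a convex combination of $w'_{k+1}/\lambda$ and $1-w'_{k+1}/\lambda$. Choose between these two branches with the corresponding probabilities, independently for each $k$. This gives a random tight point whose mean is $\mathbf w'$. By concavity of $\hat\chi$,

$$X_0+\eta\big(w_0+F(\mathbf w')\big)\le\hat\chi(w_0).$$

With (13) and Lemma 2, we conclude that $X\le\hat\chi(w_0)-4\eta\delta\le\hat\chi(Y)$. ■

We now complete the instance of (1)-(3). Put $\hat v=\Lambda/X_0$ and choose

$$[v_{\rm lo},v_{\rm hi}]=[\hat v/4,\,2\hat v],\qquad x_{\max}=c,\qquad j_1=4\big(p^{(P)}p_{\max}+P_{tx}\big)/\hat v=O(N).$$

A set of pairwise conflicting links is a star or a triangle. In an admissible flow, any such set other than a star at the sink carries at most $3\sigma$. Its airtime is therefore at most

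$$3\sigma\rho uv/c\le6\sigma\rho\epsilon/X_0\le\epsilon/2 .$$

The camera batteries and $x_{\max}$ are also automatically respected. So, for $\mathbf p$ and $v$ in their ranges, feasibility means exactly admissibility together with (6). In particular, every optimum has $p_s=p_{\max}$.

For $y\in\mathcal Y$ define $\tau(y)=2\eta(1-y)/(\rho-1)\in[0,1/4]$ and

$$v(y)=\frac{\Lambda}{\chi(y)+(\rho-1)y},\qquad B(y)=\frac{X_0+\eta y^2}{1+\tau(y)},\qquad\theta(y)=\frac{v(y)}{d\,u\,B(y)} .$$

Since $X_0\ge12\rho$, we have $12\hat v/13\le v(y)\le\hat v$. Let $\mathcal P_y$ be the feasible solution with $v=v(y)$, $p_s=p_{\max}$ and the flow in the last statement of Lemma 3.

**Lemma 4** *The following hold.*

1) *$\theta(y)$ is strictly decreasing in $y$, and $\theta(0)<2\theta(1)$.*
2) *For $\theta=\theta(y)$, every feasible solution satisfies*

$$W_\theta(\mathcal P_y)-W_\theta\ \ge\ \frac{(v-v(y))^2}{2\theta}+\frac45\,d\,u\,v\,\eta\,\Delta,\qquad \Delta=\Gamma+(Y-y)^2 .\tag{14}$$

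3) *The values $v(y)$ are distinct corners of $\Phi$.*
4) *For every $v\in[v_{\rm lo},v_{\rm hi}]$, the value $\Phi(v)$ is attained by a nonnegative combination of the rate vectors of the solutions $\mathcal P_y$.*

*Proof:* The function $v(y)$ strictly decreases and $B(y)$ increases. Also $\theta(0)/\theta(1)\le(13/12)^2(5/4)<2$. This proves part 1.

Since $\chi$ is quadratic, Lemma 3 gives

$$X\le\chi(y)+\chi'(y)(Y-y)-\eta\Delta .\tag{15}$$

Here $\chi'(y)=(\rho-1)\tau(y)$ and $\chi(y)-y\chi'(y)=X_0+\eta y^2$. Substitute $(\rho-1)Y\le\Lambda/v-X$ from (6) and solve for $X$. The result is

$$vX\le v(y)\chi(y)+B(y)\big(v-v(y)\big)-\frac{v\eta\Delta}{1+\tau(y)} .\tag{16}$$

The rate term of (1) equals $d\,u\,vX$, and $d\,u\,B(y)=v(y)/\theta$. Multiplying (16) by $d\,u$ and subtracting $v^2/2\theta$ gives (14).

Dropping the last term of (16) yields a line that supports $\Phi$ at $v(y)$. A solution on this line must have $\Delta=0$ and equality in (15). Then $Y=y$ and $X=\chi(y)$, so $v\le v(y)$ by (6). Thus $\Phi$ is strictly below the line to the right of $v(y)$. As $\Phi$ is piecewise linear, part 3 follows.

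For part 4 there are three cases. If $v\le v(1)$, the flow of $\mathcal P_1$ satisfies (6) and has the largest possible $X$. If $v\ge v(0)$, the rates of $\mathcal P_0$ remain feasible, and their sum $\epsilon c$ is the most the sink can receive.

Otherwise $v$ lies between $v(y)$ and $v(y')$ for neighboring $y,y'\in\mathcal Y$. Take the convex combination of $\mathcal P_y$ and $\mathcal P_{y'}$ with this value of $v$. It satisfies (6) with equality. Its pair $(Y,X)$ is a convex combination of $(y,\chi(y))$ and $(y',\chi(y'))$, so $X=\hat\chi(Y)$. By Lemma 3, a larger $X$ would require a larger $Y$, which would violate (6). ■

### C. Evaluating a Circuit

Let $\bar x=\nu u\hat v$. No camera in these networks can send at a rate above $2\sigma u\hat v$. So $\bar x$ is at least a constant fraction of the highest feasible camera rate.

**Proposition 5** *Fix hardware constants as in Sec. II-B. Let $\mathcal C$ be a circuit of $|\mathcal C|$ two-input NAND gates with $n$ inputs and one output. Write $\mathcal C(i)$ for its value on the binary digits of $i$. There are a two-rate network with $O(n+|\mathcal C|)$ nodes, routes and maximal cliques, a camera $s$, and settings*

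$$\theta_0<\theta_1<\dots<\theta_{2^n-1}<2\theta_0$$

*with the following properties.*

1) *In every optimal solution for $\theta_i$, camera $s$ has rate zero if $\mathcal C(i)=0$, and rate at least $12\bar x/13$ if $\mathcal C(i)=1$.*
2) *The optimal values of $v$ at these settings are $2^n$ distinct corners of $\Phi$.*
3) *If $\mathcal C$ is identically zero, every point of $\Phi$ is attained with $s$ silent.*

*For rational radio, battery, clique and encoder power constants, the network is constructed in polynomial time.*

*Proof:* Take $\lambda=3$. Add variables $\zeta_0,\dots,\zeta_{n-1}$ with

$$\zeta_k\le3\ell_k,\qquad1-\zeta_k\le3r_k .$$

At a tight point $\ell_k+r_k=1-2w_{k+1}/3\ge1/3$, so exactly one of $\ell_k,r_k$ is zero. The added inequalities then have exactly one solution: $\zeta_k=0$ if $w_k=w_{k+1}/3$, and $\zeta_k=1$ otherwise.

Suppose the bit strings of two tight points first differ at position $k$. One point then has $w_k\le1/3$ and the other has $w_k\ge2/3$. In passing from $w_k$ to $w_0$, their order reverses once for each earlier bit equal to one. Hence $|\mathcal Y|=2^n$. Moreover, the rank $i$ of $w_0$ in decreasing order, counted from zero, has the binary digits

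$$1\oplus\zeta_0\oplus\dots\oplus\zeta_k,\qquad k=0,\dots,n-1,$$

with the most significant digit first.

Compute these digits with $O(n)$ NAND gates and feed them to $\mathcal C$. Represent each gate with inputs $a,b$ and output $o$ by

$$o\ge1-a,\qquad o\ge1-b,\qquad o\le2-a-b .$$

For binary inputs these inequalities force the correct output. Every tight point therefore extends to exactly one solution, and Lemmas 3 and 4 apply.

Let $s$ be the indicator of the output variable. Let $\theta_i=\theta(y)$, where $y\in\mathcal Y$ has rank $i$ in decreasing order. By (14), every optimum for $\theta_i$ has $v=v(y)$ and $\Delta=0$. Thus $\delta=0$, all $m_k$ vanish, and $w_0=y$. The output variable equals $\mathcal C(i)$, so $s$ has rate $\nu u\,v(y)\,\mathcal C(i)$. This proves part 1. The remaining claims follow from Lemma 4 and the size of the construction. ■

## IV. Limits of Quality-Lifetime Control

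### A. Describing the Curve

**Corollary 6** *Let $L=N+M+R+S$.*

1) *In any instance of (1)-(3), $\Phi$ has at most $2^{2L+2}$ corners. There are two-rate networks, with $L$ arbitrarily large, in which $\Phi$ has $2^{\Omega(L)}$ corners and one camera must switch on and off $2^{\Omega(L)}$ times as $\theta$ increases.*
2) *For two-rate networks with fixed rational constants as in Prop. 5, it is NP-hard to decide whether forcing the rate of a given camera to zero changes $\Phi$.*

*Proof:* Each corner is the projection of a vertex of the polytope (2)-(3). That polytope has at most $2L+2$ defining inequalities, and a vertex is determined by those that are tight. For the lower bound, apply Prop. 5 with $\mathcal C(i)=i\bmod2$. For part 2, Prop. 5 shows that silencing $s$ changes $\Phi$ exactly when $\mathcal C$ is satisfiable. ■

### B. Settling Time of the Distributed Algorithm

Write $\mathbf z=(\mathbf p,\mathbf x)$, with box $\mathcal Z$ given by (3). Write the quality as $\mathbf d^T\mathbf z$ and (2) as $\mathbf{Az}\le\mathbf b+\mathbf Jv$, where $\mathbf J=(\mathbf j,\mathbf 0)$. Let $\boldsymbol\pi=(\boldsymbol\mu,\boldsymbol\psi)$ collect the energy and clique prices. We use $\|\mathbf a\|_{\mathbf V}^2=\mathbf a^T\mathbf V\mathbf a$.

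The algorithm of [1, Table I] has positive diagonal matrices $\mathbf V$, $\boldsymbol\alpha$ and $\boldsymbol\beta\le\mathbf I$. In slot $t$, the sink sets $v(t)$ to the projection of $\theta\mathbf J^T\boldsymbol\pi(t)$ onto $[v_{\rm lo},v_{\rm hi}]$, and

$$\begin{aligned}
\mathbf z^0(t)&=\arg\min_{\mathbf z\in\mathcal Z}\ (\mathbf A^T\boldsymbol\pi(t)-\mathbf d)^T\mathbf z+\tfrac12\|\mathbf z-\hat{\mathbf z}(t)\|_{\mathbf V}^2,\\
\boldsymbol\pi(t+1)&=\big[\boldsymbol\pi(t)+\boldsymbol\alpha\big(\mathbf A\mathbf z^0(t)-\mathbf b-\mathbf Jv(t)\big)\big]^+,\\
\mathbf z^1(t)&=\arg\min_{\mathbf z\in\mathcal Z}\ (\mathbf A^T\boldsymbol\pi(t+1)-\mathbf d)^T\mathbf z+\tfrac12\|\mathbf z-\hat{\mathbf z}(t)\|_{\mathbf V}^2,\\
\hat{\mathbf z}(t+1)&=\hat{\mathbf z}(t)+\boldsymbol\beta\big(\mathbf z^1(t)-\hat{\mathbf z}(t)\big).
\end{aligned}$$

The cameras transmit according to $\mathbf z^0(t)$.

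For a nonnegative matrix, let $[\,\cdot\,]$ denote the product of its largest row sum and largest column sum. Let $V_p$ and $V_x$ be the smallest diagonal entries of $\mathbf V$ for encoders and routes. The convergence condition of [1, Prop. 6] is

$$\frac1{\max\alpha_\psi}\ge\frac{2[\mathbf G]}{V_x},\qquad\frac1{\max\alpha_\mu}\ge\frac{[\mathbf Q]}{V_p}+\frac{2[\mathbf E]}{V_x}+\theta[\mathbf j].\tag{17}$$

**Proposition 7** *For each $n$ there are a two-rate network with $N=O(n)$ nodes, a camera $s$, and settings $\theta,\theta'$ with the following properties. Every optimum for $\theta'$ gives $s$ a rate of at least $12\bar x/13$. Start the algorithm from any primal-dual optimum for $\theta$, and run it with parameter $\theta'$ and any step sizes satisfying (17) for $\theta'$. Then the rate of $s$ in slot $t$ is*

$$O\big((t+1)\,n^{3/2}\,2^{-n}\big)\,\bar x .$$

*Thus $2^{\Omega(N)}$ iterations are needed for $s$ to reach half its optimal rate.*

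*Proof:* Use Prop. 5 with $\mathcal C(i)=i\bmod2$. Some two consecutive settings have ratio at most $2^{1/(2^n-1)}\le1+2^{1-n}$. Let $\theta$ be the one at which $s$ is silent, and $\theta'$ the other.

Let $(\mathbf z^*,v^*,\boldsymbol\pi^*)$ be the starting optimum, so $\hat{\mathbf z}(0)=\mathbf z^*$ and $\boldsymbol\pi(0)=\boldsymbol\pi^*$. As $v^*$ is interior, $v^*=\theta\mathbf J^T\boldsymbol\pi^*$. Let $v'$ be the projection of $\theta'\mathbf J^T\boldsymbol\pi^*$ onto $[v_{\rm lo},v_{\rm hi}]$. Then $|v'-v^*|\le2^{1-n}\hat v$.

We use the Lyapunov argument of [1], [2], in the three-point form found in [11], but center it at the old optimum. Define

$$U(t)=\|\hat{\mathbf z}(t)-\mathbf z^*\|^2_{\boldsymbol\beta^{-1}\mathbf V}+\|\boldsymbol\pi(t)-\boldsymbol\pi^*\|^2_{\boldsymbol\alpha^{-1}} .$$

Omit $t$, and write $\boldsymbol\pi^+=\boldsymbol\pi(t+1)$ and $\mathbf q=\boldsymbol\pi^+-\boldsymbol\pi$. The updates and the optimality conditions give

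$$\begin{aligned}
\langle\mathbf A^T\boldsymbol\pi-\mathbf d+\mathbf V(\mathbf z^0-\hat{\mathbf z}),\ \mathbf z^1-\mathbf z^0\rangle&\ge0,\\
\langle\mathbf A^T\boldsymbol\pi^+-\mathbf d+\mathbf V(\mathbf z^1-\hat{\mathbf z}),\ \mathbf z^*-\mathbf z^1\rangle&\ge0,\\
\langle\mathbf A^T\boldsymbol\pi^*-\mathbf d,\ \mathbf z^0-\mathbf z^*\rangle&\ge0,\\
\langle\boldsymbol\alpha^{-1}\mathbf q-\mathbf A(\mathbf z^0-\mathbf z^*)+\mathbf J(v-v^*),\ \boldsymbol\pi^*-\boldsymbol\pi^+\rangle&\ge0 .
\end{aligned}$$

The last line combines the price projection with feasibility and complementary slackness at the old optimum. Since $\boldsymbol\beta\le\mathbf I$, convexity shows that the first term of $U$ increases by at most $\|\mathbf z^1-\mathbf z^*\|_{\mathbf V}^2-\|\hat{\mathbf z}-\mathbf z^*\|_{\mathbf V}^2$. Adding the four inequalities therefore gives

$$\begin{aligned}U(t+1)-U(t)\le{}&-\|\mathbf z^0-\hat{\mathbf z}\|_{\mathbf V}^2-\|\mathbf q\|^2_{\boldsymbol\alpha^{-1}}\\&-\|\mathbf z^1-\mathbf z^0\|_{\mathbf V}^2-2\mathbf q^T\mathbf A(\mathbf z^1-\mathbf z^0)\\&-2(v-v^*)\,\mathbf J^T(\boldsymbol\pi^+-\boldsymbol\pi^*).\end{aligned}\tag{18}$$

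The second line of (18) is at most $\|\mathbf A^T\mathbf q\|^2_{\mathbf V^{-1}}$. Projection onto an interval is monotone and 1-Lipschitz, so

$$(v-v')\,\mathbf J^T(\boldsymbol\pi-\boldsymbol\pi^*)\ge(v-v')^2/\theta' .$$

Completing the square yields

$$-2(v-v')\,\mathbf J^T(\boldsymbol\pi^+-\boldsymbol\pi^*)\le\tfrac12\theta'(\mathbf J^T\mathbf q)^2 .$$

The squared spectral norm of a nonnegative matrix is at most $[\,\cdot\,]$. Hence (17) implies

$$\|\mathbf A^T\mathbf q\|^2_{\mathbf V^{-1}}+\theta'(\mathbf J^T\mathbf q)^2\le\|\mathbf q\|^2_{\boldsymbol\alpha^{-1}} .$$

Put $\gamma=|v'-v^*|\,\|\mathbf j\|_2\sqrt{\max\alpha_\mu}$. Splitting $v-v^*=(v-v')+(v'-v^*)$ in (18), we obtain

$$U(t+1)+\|\mathbf z^0-\hat{\mathbf z}\|_{\mathbf V}^2\le U(t)+2\gamma\sqrt{U(t+1)} .$$

It follows that $\sqrt{U(t+1)}\le\sqrt{U(t)}+2\gamma$ and $\|\mathbf z^0-\hat{\mathbf z}\|_{\mathbf V}\le\sqrt{U(t)}+\gamma$. Since $U(0)=0$,

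$$\|\mathbf z^0(t)-\mathbf z^*\|_{\mathbf V}\le(4t+1)\gamma .$$

The matrix $\mathbf E$ has an entry $j_0/u$, so (17) gives $\max\alpha_\mu/V_x\le(u/j_0)^2$. Also $\|\mathbf j\|_2=O(N^{3/2})$. Camera $s$ has one route, whose rate in $\mathbf z^*$ is zero. Its rate in slot $t$ is therefore at most

$$(4t+1)\,2^{1-n}\,u\hat v\,\|\mathbf j\|_2/j_0 ,$$

which is the claimed bound. ■

### C. Approximately Optimal Control

Prop. 7 concerns the rates rather than the objective value. At neighboring settings, keeping a camera in the wrong state may cost very little, so an operator might accept a small loss to avoid switching. We now determine how much this helps.

Call a feasible solution *$\xi$-optimal* if its value in (1) is within $\xi$ of the maximum. Part 1 below is the standard square-root bound for approximate solution paths [12], included for comparison. Part 2 shows that nearly that many full swings of a single camera can be forced on a network of logarithmic size.

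**Proposition 8**

1) *Take any feasible instance of (1)-(3) and any $\theta_0,\xi>0$. Let $H$ be the lifetime penalty $v^2/2\theta$ at the optimum for $\theta=2\theta_0$. Then $[\theta_0,2\theta_0]$ splits into at most $2\lceil\sqrt{H/\xi}\,\rceil$ intervals, on each of which one fixed solution is $\xi$-optimal.*
2) *For all sufficiently small $\xi$ there are a two-rate network with $O(\log(1/\xi))$ nodes, a camera $s$, and settings $\theta_0<\dots<\theta_k<2\theta_0$, with $H=O(1)$ and*

$$k=\Omega\big(\xi^{-1/2}/\log(1/\xi)\big),$$

*such that every $\xi$-optimal solution for $\theta_i$ gives $s$ a rate at most $\bar x/4$ for even $i$ and at least $3\bar x/4$ for odd $i$.*

*Proof:* Let $v_a,v_b$ be the optimal values of $v$ for $\theta_a,\theta_b$. The two losses from using each optimum at the other setting are nonnegative, and their sum is

$$\tfrac12(v_b^2-v_a^2)(1/\theta_a-1/\theta_b).$$

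In particular, the optimal $v$ is nondecreasing in $\theta$. Put $h=\lceil\sqrt{H/\xi}\,\rceil$. Split $[\theta_0,2\theta_0]$ into at most $2h$ intervals on which $1/\theta$ varies by at most $1/(2\theta_0h)$ and $v^2$ by at most $4\theta_0H/h$. Within each interval the loss is at most $H/h^2\le\xi$. This proves part 1.

For part 2, let $n$ be the largest integer with $n^24^n\xi\le c_0$, for a small constant $c_0>0$. We may assume $n\ge2$. Use (10)-(11) with $\lambda=2$, and let $s$ be the indicator of $w_{n-1}$. Now $T$ is the tent map, so $\mathcal Y$ consists of

$$y_i=1-i/2^{n-1},\qquad0\le i\le k:=2^{n-1},$$

and $T^{n-1}(y_i)=i\bmod2$. Put $\theta_i=\theta(y_i)$. Maximality of $n$ gives the bound on $k$. Also $H\le\hat v^2/\theta(1)=O(d\,u\hat vX_0)=O(1)$, since $u\hat vX_0=\epsilon c$.

Consider a $\xi$-optimal solution for $\theta_i$. We have $uv\ge\epsilon c/(4X_0)=\Omega(1/n)$ and $v(y_i)^2/\theta_i=\Omega(1)$. Thus (14) gives

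$$\Delta=O(n\xi),\qquad v/v(y_i)=1+O(\sqrt\xi).$$

For small $c_0$ we have $\Delta\le1$, so $|w_0-y_i|\le\delta+|Y-y_i|\le2\sqrt\Delta$. By definition $w_{l+1}=T(w_l)-2m_l$. The Lipschitz bound on $T$ and the Cauchy-Schwarz inequality give

$$\big|w_{n-1}-T^{n-1}(y_i)\big|\le2^{n-1}\Big(|w_0-y_i|+\sum_{l=0}^{n-2}2^{-l}|m_l|\Big)\le2^{n-1}(2+\sqrt n)\sqrt\Delta=O(\sqrt{c_0}).$$

By Lemma 2, the rate of $s$ is

$$\bar x\,\frac v{\hat v}\Big((i\bmod2)+O(\sqrt{c_0})\Big).$$

Since $12/13\le v(y_i)/\hat v\le1$, a sufficiently small $c_0$ gives the stated bounds. ■

## V. Conclusion

Identical relays and two link rates suffice to make the optimal response of a video sensor network follow any prescribed circuit. The quality-lifetime curve therefore has exponentially many corners in the worst case, which is tight up to the constant in the exponent. Under the step-size condition of [1], convergence of the camera rates admits no polynomial time bound. Tolerating an error $\xi$ reduces the worst-case number of forced switches to $\xi^{-1/2}$ up to a logarithmic factor, in the setting of Prop. 8.

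These are worst-case results for prescribed directed link graphs, with a sink of large degree and non-binding camera batteries. We have not shown that they hold when the links are determined by distances in the plane.
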